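# Monotone Scheduling of Multiple Sensors over Lossy Channels: A Counterexample and Short Proofs for Special Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ sensors that send local state estimates over lossy links, at most $m$ at a time, with the aim of minimizing the average estimation error plus transmission cost. The main structural theorem of Wu, Ding, Cheng and Shi asserts that some optimal policy is monotone in the holding time of every sensor. We show that this theorem is false in its stated generality. For an explicit system with four stable scalar processes, two channels and transmission costs, every monotone stationary policy is strictly suboptimal. Under the original stability condition, we give short proofs of monotonicity for a lossless sensor, for a most reliable sensor on a single channel, and for two sensors on a single channel without transmission costs. We also give short proofs of the other two theorems of that paper under their original hypotheses: the existence of a stationary optimal policy and the formula for Whittle's index.

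**Index Terms.** Kalman filtering; sensor scheduling; Markov decision process; monotone policy; counterexample; Whittle's index.

## I. INTRODUCTION

When several sensors share a few wireless channels, the remote estimator must decide in each slot which of them to hear. If the sensors run local Kalman filters, the error for each process depends only on its holding time, the number of slots since its last delivered packet. It is natural to expect that a sensor worth scheduling remains so when its holding time grows.

Wu, Ding, Cheng and Shi [1] formulated this problem as an average cost Markov decision process (MDP). They stated three theorems: a stationary optimal policy exists, it can be chosen monotone, and Whittle's index has a closed form. The second is their main structural result.

Later work did not confirm that result in general. Chen et al. [2, footnote 4] observed that the existing proof for static channels examines only part of the action space. They proved monotonicity for two sensors on one fading channel with discounted cost. Chen and Liu [3] still reported only special cases. For one reliable channel and at most three sources, Tripathi and Modiano [4] obtained a stronger switching structure. The index is better understood: it is derived for general nondecreasing costs in [4], and with random packet arrivals by Niño-Mora [5].

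We set out to simplify the proof of the monotonicity theorem at full strength. **No such proof exists, because the theorem is false.** Our contributions are as follows.

(1) We give a counterexample with $n=4$, $m=2$, stable processes and transmission costs (**Theorem 2**). The failure is in the average cost itself, so it cannot be removed by breaking ties differently or by changing the policy on transient states. We know of no earlier counterexample.

(2) Under the stability condition of [1], we prove monotonicity for lossless sensors, for most reliable sensors when $m=1$, and for $n=2$, $m=1$ without transmission costs (**Theorem 3**). The last case is an average cost version of [2, Theorem 2] and uses its key inequality, which we prove again.

(3) We prove the other two theorems of [1] under their original hypotheses (**Theorems 1 and 4**). The existence proof needs no external stability theorem. A single verification gives thresholds, indexability and the index, with no submodularity argument.

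The tools are familiar. We use the vanishing discount method [7], schedules that serve each sensor until delivery as in [6], and reward shaping by potentials [9]. The counterexample rests on a failure of indexability in the sense of Whittle [8], occurring for a group of three sensors.

Section II describes the model. Sections III and IV state the results on optimal policies and on the index. Section V specifies the counterexample, and Section VI concludes. The proofs are in the Appendix.

*Notation:* $\mathbb N=\{0,1,\dots\}$, $\rho(\cdot)$ is the spectral radius, and $x^+=\max\{x,0\}$. Vectors are ordered componentwise, and $h^t$ is the $t$-fold composition of $h$.

## II. SYSTEM SETUP AND PROBLEM FORMULATION

### A. System Setup

We use the model of [1]. There are $n$ independent processes
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k,$$
with independent Gaussian noises of covariances $Q_i\succeq0$ and $R_i\succ0$. Each $(A_i,C_i)$ is detectable and each $(A_i,\sqrt{Q_i})$ is stabilizable. Sensor $i$ runs a steady-state Kalman filter with error covariance $\overline P_i$.

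A transmission by sensor $i$ costs $c_i\ge0$ and arrives with probability $\lambda_i$, independently of everything else. The holding time $\tau_i$ becomes $0$ after an arrival and otherwise grows by one. The remote estimation error is
$$f_i(\tau_i)=\operatorname{Tr}h_i^{\tau_i}(\overline P_i),\qquad h_i(X)=A_iXA_i^\top+Q_i.$$
Since $h_i$ preserves order and $h_i(\overline P_i)\succeq\overline P_i$, the function $f_i$ is nondecreasing. It is bounded if $\rho(A_i)<1$. Otherwise $f_i(t)=O(\kappa^t)$ for every $\kappa>\rho^2(A_i)$.

### B. Problem Formulation

**Problem 1.** Scheduling at most $m$ sensors per slot, minimize the long-run average of the expected total estimation error and transmission cost.

**Assumption 1.** For every $i$, $\rho^2(A_i)(1-\lambda_i)<1$.

**Assumption 2.** The processes with $\rho(A_i)\ge1$ can be divided into at most $m$ groups $G$, each satisfying
$$\max_{i\in G}\rho^2(A_i)\,\max_{j\in G}(1-\lambda_j)<1.$$

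The hypothesis of [1, Theorem 1] is that Assumption 1 holds and a particular greedy algorithm finds such a division. It therefore implies Assumption 2.

## III. STRUCTURAL PROPERTIES OF OPTIMAL POLICIES

### A. MDP Formulation

A state is $s=(\tau_1,\dots,\tau_n)\in\mathbb N^n$, and $s_+$ denotes the next state. An action is a set $a$ of at most $m$ sensors, with indicators $a_i$. The one-stage cost and the cost of a policy $\pi$ are
$$c(s,a)=\sum_i\big(f_i(\tau_i)+c_ia_i\big),\qquad J(\pi,s)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E^\pi_s\,c(s_k,a_k).$$
Optimality refers to all policies, including randomized and history-dependent ones. A *stationary* policy always means a deterministic stationary one.

### B. Existence of a Stationary Optimal Policy

**Theorem 1.** *Under Assumption 2, there are a constant $J^\star$ and a nondecreasing function $V\ge0$ such that*
$$J^\star+V(s)=\min_a\big\{c(s,a)+\mathbb E[V(s_+)\mid s,a]\big\}.\tag{1}$$
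*Every stationary policy attaining the minimum is optimal and has cost $J^\star$ from every initial state.*

### C. Monotone Policies

A stationary policy is *monotone in sensor $i$* if, whenever it schedules $i$ at a state, it also schedules $i$ at every state obtained by increasing $\tau_i$ alone. Theorem 2 of [1] asserts that some optimal stationary policy is monotone in every sensor.

**Theorem 2.** *There are a system with $n=4$, $m=2$, stable scalar processes and transmission costs, and a number $\varepsilon>0$, such that*
$$J(\pi,s)\ge J^\star+\varepsilon$$
*for every state $s$ and every stationary policy $\pi$ that is monotone in sensor 1. All four arrival probabilities can be taken in $(0,1)$.*

Both assumptions hold for this system because its processes are stable.

The inequalities verified in [1] compare actions that differ only in their $i$-th component. They give a threshold in $\tau_i$ when the decisions for the other sensors are held fixed. However, dropping sensor $i$ frees a channel for another sensor, and that comparison is not covered. It can be made in the following cases.

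**Theorem 3.** *Under Assumption 2, there is an optimal stationary policy that is monotone in every sensor $i$ for which at least one of the following holds:*

- *(a) $\lambda_i=1$;*
- *(b) $m=1$ and $\lambda_i=\max_j\lambda_j$;*
- *(c) $n=2$, $m=1$ and $c_1=c_2=0$.*

Thus the full conclusion of [1, Theorem 2] holds for lossless links, for one channel with equal arrival probabilities, and in case (c).

## IV. THE INDEX POLICY

Whittle's heuristic treats each sensor separately, with an extra charge $w\in\mathbb R$ per transmission. Drop the subscript $i$ and let $\lambda>0$. (If $\lambda=0$, transmission has no effect and the index is $-c$.) With $V(0)=0$, the optimality equation is
$$J+V(t)=f(t)+V(t+1)+\min\{0,\ w+c-\lambda V(t+1)\},\tag{2}$$
where the second entry corresponds to transmitting. Define
$$\Gamma(t)=\sum_{k<t}f(k),\qquad F(t)=\sum_{k\ge0}\lambda(1-\lambda)^kf(t+k),\qquad \omega(t)=\lambda\sum_{k=0}^t\big(F(t+1)-f(k)\big).$$
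Under Assumption 1, summing the series gives
$$F(t)=\lambda\operatorname{Tr}S_{h^t(\overline P)}+(1-\lambda)\operatorname{Tr}S_Q,$$
where $S_X$ solves $S=(1-\lambda)ASA^\top+X$. Both $F$ and $\omega$ are nondecreasing.

**Theorem 4.** *Under Assumption 1, for every $w$, equation (2) has a solution in which $J$ is the optimal average cost and transmitting attains the minimum at $t$ exactly when $w\le\omega(t)-c$. Hence the sensor is indexable, with index $\omega(t)-c$. For $\lambda<1$ this equals*
$$\frac{\lambda(\lambda t+1)}{1-\lambda}\Big[(t+1)J_e(t)-\sum_{k=0}^tf(k)\Big]-c,\tag{3}$$
*where $J_e(t)$ is the average estimation error of the policy that transmits when $\tau\ge t$.*

Formula (3) is [1, Theorem 3], and the form $\omega$ appears in [4, Theorem 8].

## V. NUMERICAL EXAMPLE

We now specify the system of Theorem 2. Take scalar processes with $A_i=\sqrt{\alpha_i}\in(0,1)$, $C_i=1$ and $Q_i=R_i>0$. Then
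$$f_i(\tau)=\frac{Q_i}{1-\alpha_i}-b_i\alpha_i^\tau,\qquad b_i=\frac{Q_i}{1-\alpha_i}-\overline P_i>0.$$
Scaling $Q_i=R_i$ scales $b_i$, so $u_i=\lambda_ib_i/(1-\alpha_i)$ can be given any positive value. With $M=750$, choose:

| $i$ | $\alpha_i$ | $\lambda_i$ | $u_i$ | $c_i$ |
|---|---|---|---|---|
| 1 | $1-10^{-9}$ | $10^{-29}$ | $2$ | $0$ |
| 2 | $1/2$ | $1$ | $24M$ | $10M$ |
| 3 | $1/2$ | $1$ | $48M$ | $30M$ |
| 4 | $1/2$ | $1$ | $128M$ | $104M+1$ |

The constants are extreme so that crude estimates suffice, and the resulting $\varepsilon$ is tiny. No computer calculation is needed.

The idea, made precise in Appendix B, is as follows. The large weight $M$ makes sensor 2 transmit every second slot and sensor 3 every third. Sensor 4 transmits at intervals of four or five slots and effectively pays one unit each time. Sensor 1 takes the slots with a spare channel. The value of such a slot grows slowly from about $0$ to $2$ as $\tau_1$ grows.

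In 24 slots, sensor 4 can transmit five times and take three slots away from sensor 1. Alternatively, it can transmit six times and take away only two. The first pattern is better for small $\tau_1$ and the second for large $\tau_1$. Both pass through $(\tau_2,\tau_3,\tau_4)=(0,2,3)$. At that state the first pattern schedules sensor 1 and the second does not.

## VI. CONCLUSION

The existence and index theorems of [1] have short direct proofs, but its monotonicity theorem is false in general. A sensor with a larger holding time may give up the current slot in order to obtain more slots later. Monotonicity survives in the cases of Theorem 3. We do not settle the remaining single-channel cases, or whether monotonicity holds when all processes are unstable.

## APPENDIX

We use two textbook facts [7].

- With countably many states, finitely many actions and nonnegative costs, the optimal $\beta$-discounted cost $V_\beta$ satisfies the Bellman equation and is the pointwise limit of value iteration from zero.
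- If $x_k\ge0$, then $\limsup_{\beta\uparrow1}(1-\beta)\sum_k\beta^kx_k\le\limsup_T\frac1T\sum_{k<T}x_k$.

### A. Proof of Theorem 1

*Step 1: A policy of bounded cost.* Start at $s=0$. Give each group one channel, and serve its members cyclically, each until its packet arrives.

For a group $G$, choose $q\in(0,1)$ with $\max_G(1-\lambda_j)\le q<1/\max_G\rho^2(A_j)$. If $i\in G$ and $\tau_i\ge t$, the group had fewer than $n$ arrivals in the last $t$ slots. Hence, at every time,
$$\Pr(\tau_i\ge t)\le(t+1)^nq^{t-n}.$$
By the growth bounds on $f_i$, the expected one-stage cost never exceeds some constant $B$. Therefore $j_\beta:=(1-\beta)V_\beta(0)\le B$.

*Step 2: Bounded relative values.* Value iteration preserves monotonicity in the state, so $W_\beta=V_\beta-V_\beta(0)$ is nonnegative and nondecreasing. It satisfies
$$j_\beta+W_\beta(s)=\min_a\big\{c(s,a)+\beta\,\mathbb E[W_\beta(s_+)\mid s,a]\big\}.\tag{4}$$
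Fix $s$, and let $k=n+\max_i\tau_i$ and $\beta\ge1/2$. Call sensor $i$ lossy if $\lambda_i<1$, and put $q_0=\prod_{i\text{ lossy}}(1-\lambda_i)>0$.

Let $s^0=0$. Let $s^{l+1}$ be the successor of $s^l$ under a minimizing action when all lossy transmissions fail. This outcome has probability at least $q_0$, so (4) gives
$$\tfrac12q_0W_\beta(s^{l+1})\le B+W_\beta(s^l).$$
Thus $W_\beta(s^k)$ is bounded independently of $\beta$.

In $s^k$, every lossy sensor has holding time $k$, and each smaller value is shared by at most $m$ sensors. Starting from $s$, schedule each lossless sensor once, in decreasing order of its holding time in $s^k$. Use batches of $m$, of which only the first may be incomplete. In at most $n$ slots this reaches, with certainty, a state $\le s^k$. The cost incurred is bounded in terms of $s$ alone. By (4) and monotonicity, $W_\beta(s)$ is bounded independently of $\beta$.

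*Step 3: The limit.* By a diagonal argument, $j_\beta\to J^\star$ and $W_\beta\to V$ pointwise along some sequence $\beta\uparrow1$. The expectations in (4) are finite sums, so (1) follows.

Summing (1) along a minimizing policy and using $V\ge0$ shows that its cost is at most $J^\star$. By the second textbook fact, every policy costs at least $\lim(1-\beta)V_\beta(s)=J^\star$. ∎

### B. Proof of Theorem 2

We use the system of Section V and write $g_i=\tau_i+1$.

*Step 1: Rewriting the cost.* Regard minus the cost as a reward. Adding a constant to it does not affect differences between average rewards. Neither does adding $\mathbb E[\psi(s_+)\mid s,a]-\psi(s)$ for a bounded function $\psi$.

Taking $\psi=\sum_ib_i\alpha_i^{\tau_i}/(1-\alpha_i)$ and dropping a constant turns the reward into
$$\sum_ia_i\big(u_i(1-\alpha_i^{g_i})-c_i\big)=a_1p(g_1)-a_4+\sum_{j=2}^4a_jG_j(g_j),$$
where $p(g)=2(1-\alpha_1^g)$ and
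$$G_2(g)=M(14-24\cdot2^{-g}),\quad G_3(g)=M(18-48\cdot2^{-g}),\quad G_4(g)=M(24-128\cdot2^{-g}).$$
Each $G_j$ is increasing and concave. It equals $4Mg$ at the integers of an interval $[L_j,U_j]$, shown in bold:

| $j$ | $G_j(g)/M$ for $g=1,2,\dots$ | $[L_j,U_j]$ |
|---|---|---|
| 2 | 2, **8**, 11, … | $[2,2]$ |
| 3 | −6, 6, **12**, 15, … | $[3,3]$ |
| 4 | −40, −8, 8, **16**, **20**, 22, … | $[4,5]$ |

Let $\Phi_j(g)=4Mg$ for $g\le U_j$, and $\Phi_j(g)=G_j(g)$ for $g\ge U_j$. It is increasing, with values in $[0,24M]$. For each $j$, add the one-step change of $\Phi_j(g_j)$ to the reward and subtract $4M$. The reward becomes
$$r(s,a)=a_1p(g_1)-a_4-\sum_{j=2}^4\ell_j(g_j,a_j),\tag{5}$$
where
$$\ell_j(g,1)=\Phi_j(g)-G_j(g),\qquad \ell_j(g,0)=4M-\Phi_j(g+1)+\Phi_j(g).$$
By the table and concavity, $\ell_j\ge M$ if sensor $j$ transmits with $g_j<L_j$ or is silent with $g_j\ge U_j$. Otherwise $\ell_j=0$. Also $\ell_j\le44M$ always.

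Call a slot *good* if all three penalties vanish. Call it *free* if at most one of sensors 2, 3, 4 transmits.

*Step 2: Rounds.* Consider 125 consecutive good slots. Since 2 and 3 are coprime, we can number them so that sensor 2 transmits exactly at the multiples of 2, and sensor 3 exactly at the multiples of 3.

Sensor 4 transmits within the first five slots and then at intervals of 4 or 5. It never uses a multiple of 6, because $m=2$. Modulo 6, its transmission times therefore descend to 1 in steps of 1 or 2, return to 5, and descend again.

A *round* consists of the slots after one transmission of sensor 4 at residue 5, up to and including the next. Every round starts and ends with $(\tau_2,\tau_3,\tau_4)=(1,2,0)$. The possible rounds are listed below, and they can be concatenated in any order.

| Residues used by sensor 4 | Length | Type |
|---|---|---|
| 3, 1, 5 | 12 | early |
| 3, 2, 1, 5 | 18 | early |
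| 4, 2, 1, 5 or 4, 3, 1, 5 | 18 | late |
| 4, 3, 2, 1, 5 | 24 | late |

Sensor 4 uses residue 5 within the first 25 slots, so the 125 slots contain four consecutive rounds.

The fourth slot of every round begins with $(\tau_2,\tau_3,\tau_4)=(0,2,3)$, and sensor 3 transmits in it. **This slot is free exactly when the round is late.**

A round of length $6D$ has $D+1$ transmissions of sensor 4. Its non-free slots are the $D$ multiples of 6 and the $D-1$ transmissions of sensor 4 at residues 2, 3, 4. So it has $4D+1$ free slots. If each free slot earned a constant amount $z$, then $\nu$ rounds of total length $6D$ would earn
$$(4z-1)D+(z-1)\nu.\tag{6}$$
Three rounds can have any total length in $\{36,42,\dots,72\}$. This gives two exchanges, each preserving the total length and gaining exactly 1:

- **(E0)** For $z=0$, replace four early rounds by three rounds.
- **(E2)** For $z=2$, replace two late rounds by three rounds.

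*Step 3: The optimality equation.* Apply the same actions and channel outcomes from two states $s,s'$, and add up the absolute differences of the rewards (5).

Each sensor $j\ge2$ contributes at most $2\cdot24M$ before its first transmission, at most $44M$ at that transmission, and nothing afterwards. Sensor 1 contributes at most
$$\sum_{t\ge0}|p(g_1+t)-p(g_1'+t)|=\frac{2|\alpha_1^{g_1}-\alpha_1^{g_1'}|}{1-\alpha_1}.$$
A policy for either state can be imitated from the other, so the optimal discounted rewards differ by at most the sum of these bounds. Since $r$ is bounded, the limit argument of Appendix A gives a constant $\gamma$ and a function $v$ such that
$$|v(s)-v(s')|\le300M+2\min\{|\tau_1-\tau_1'|,10^9\}\tag{7}$$
and
$$\sigma(s,a):=\gamma+v(s)-r(s,a)-\mathbb E[v(s_+)\mid s,a]\ge0,\qquad\min_a\sigma(s,a)=0.$$
As $v$ is bounded, telescoping shows that $\gamma$ is the optimal average reward and that
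$$J(\pi,s)=J^\star+\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E^\pi_s\,\sigma(s_k,a_k).\tag{8}$$
Repeating rounds earns at least $-1$ per slot, so $\gamma\ge-1$.

*Step 4: Tight runs.* Put $N=301M$, $H=10^{10}$ and $\delta=3\cdot10^{-20}$. A *run* is a finite sequence of states and actions in which no packet of sensor 1 arrives. It is *tight* if its length is at most $H$ and $\sigma\le\delta$ in every slot.

By (7), $\lambda_1|v(s)-v(s')|\le\delta$ for all $s,s'$. Hence a run of length $l$ from $s$ to $s'$ satisfies
$$\Big|\sum r+\sum\sigma-l\gamma-v(s)+v(s')\Big|\le l\delta.\tag{9}$$
This has two consequences.

**(i)** No run with the same length and endpoints as a tight run can earn more by $p(1)$ or above. Indeed, (9) limits the gain to $3H\delta=9\cdot10^{-10}$, whereas $p(1)=2\cdot10^{-9}$. In particular, a tight run schedules sensor 1 in every free slot.

**(ii)** A tight run of length $N$ contains 125 consecutive good slots. Otherwise each of its $N/125$ disjoint blocks of 125 slots carries a penalty of at least $M=750$, so $\sum r\le2N-6N=-4N$. But (7) and (9) give
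$$\sum r\ge-N-(300M+2N)-1>-4N.$$

*Step 5: Monotonicity prevents tightness.* Let $\pi$ be monotone in sensor 1. Suppose that its run of length $H$ from some state with $\tau_1=0$ is tight.

In the first $N$ slots, $0\le p\le2N\cdot10^{-9}<10^{-3}$. By (ii), these slots contain four consecutive rounds. If all four were early, (E0) would gain at least $1-2\cdot72\cdot10^{-3}>1/2$, contradicting (i). So one is late. By (i), $\pi$ schedules sensor 1 at a state $(x,0,2,3)$ with $x<N$.

By monotonicity, $\pi$ schedules sensor 1 at $(x',0,2,3)$ for every $x'\ge N$. In the fourth slot of any round within the last $N$ slots, sensors 1 and 3 therefore occupy both channels. All these rounds are late, and by (ii) there are two consecutive ones.

In the last $N$ slots, $0\le2-p\le2e^{-9}<10^{-3}$. Thus (E2) gains more than $1/2$, again contradicting (i). Hence the run is not tight.

*Step 6: The cost gap.* Consider the run of $\pi$ of length $H$ from an arbitrary state. The system follows it with probability at least $(1-\lambda_1)^H$.

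If this run is not tight, it contains a slot with $\sigma>\delta$. If it is tight, it schedules sensor 1, by (i) and (ii). The first such packet arrives with probability $\lambda_1$, after which Step 5 applies.

So from every state, a slot with $\sigma>\delta$ occurs within $2H$ slots with probability at least $\lambda_1(1-\lambda_1)^H$. By (8), the theorem holds with
$$\varepsilon=\frac{\delta\lambda_1(1-\lambda_1)^H}{2H}.$$

Finally, keep the processes and costs, and lower $\lambda_2,\lambda_3,\lambda_4$ to $1-\eta$. Undoing Step 1 gives a bounded function $\hat v$ for which, in the unperturbed system,
$$c(s,a)+\mathbb E[\hat v(s_+)\mid s,a]-\hat v(s)=J^\star+\sigma(s,a).$$
The perturbation changes the left side by $O(\eta)$, uniformly in $s$ and $a$. It multiplies the probability bound above by $(1-\eta)^{4H}$. The new optimal cost is therefore at most $J^\star+O(\eta)$, while every policy monotone in sensor 1 costs at least $J^\star+(1-\eta)^{4H}\varepsilon-O(\eta)$. A positive gap remains for small $\eta>0$. ∎

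### C. Proof of Theorem 3

Take $V$ from Appendix A, and let $\mathcal Q(s,a)$ be the expression minimized in (1). Fix an ordering of the actions with the empty action last, and let $\pi(s)$ be the first minimizer.

It suffices to show that $\mathcal Q(s,b)-\mathcal Q(s,a)$ is nondecreasing in $\tau_i$ for all actions $a\ni i$ and $b\not\ni i$ used by $\pi$. Indeed, if $\pi$ switched from $a$ to $b$ as $\tau_i$ increased, the two actions would then tie at both states. This contradicts the fixed ordering.

The term $f_i(\tau_i)$ cancels in the difference. We therefore compare the increments of $\mathbb E[V(s_+)\mid s,\cdot\,]$ when $\tau_i$ grows by one.

*(a)* The increment is zero under $a$ and nonnegative under $b$.

*(b)* Let $d\ge0$ be the increment of $V$ in coordinate $i$ at $(\tau_1+1,\dots,\tau_n+1)$. The increment under $\{i\}$ is $(1-\lambda_i)d$. Under $\{j\}$ it is at least $(1-\lambda_j)d\ge(1-\lambda_i)d$. Under the empty action it is $d$.

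*(c)* Since $V$ is nondecreasing and transmission is free of charge, $\pi$ never uses the empty action. By (b), we may assume $i=1$ and $\lambda_1<\lambda_2$. Put $\theta=1-\lambda_1/\lambda_2$ and $\Delta U(x,y)=U(x+1,y)-U(x,y)$.

We claim that value iteration preserves the class of nondecreasing functions $U$ satisfying
$$\theta\,\Delta U(x,y')\le\Delta U(x,y)\le\Delta U(x,y')\qquad(y\le y').\tag{10}$$
The left inequality is the one introduced in [2, Lemma 3].

Let $T_j(x,y)$ be the expected next value of $U$ when sensor $j$ is scheduled. Fix $x$ and put $d(y)=\Delta U(x+1,y)$. The increments $I_j=\Delta T_j$ are
$$I_1(y)=(1-\lambda_1)d(y+1),\qquad I_2(y)=\lambda_2d(0)+(1-\lambda_2)d(y+1).$$
By (10), for $y\le y'$,
$$I_2(y)-I_1(y)=\lambda_2\big(d(0)-\theta d(y+1)\big)\ge0,$$
$$\theta I_2(y')=(\lambda_2-\lambda_1)d(0)+(1-\lambda_2)\theta d(y'+1)\le I_1(y).$$
The first inequality gives
$$\Delta\min\{T_1,T_2\}=\min\{I_2,\ I_1+(T_1-T_2)^+\}.$$
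This lies between $I_1$ and $I_2$, so the second inequality gives the left half of (10) for $\min\{T_1,T_2\}$. The right half holds because $I_1$, $I_2$ and
$$T_1-T_2=\lambda_1U(0,y+1)+(\lambda_2-\lambda_1)U(x+1,y+1)-\lambda_2U(x+1,0)$$
are nondecreasing in $y$.

Multiplying by $\beta$ and adding $f_1(x)+f_2(y)$ preserves (10), which proves the claim. Passing to limits, $V$ satisfies (10). Hence $I_2\ge I_1$ for $U=V$, as required. ∎

### D. Proof of Theorem 4

Put $z=w+c$. We use the identity $F(t)=\lambda f(t)+(1-\lambda)F(t+1)$ throughout.

Suppose first that $z\le\omega(\theta)$ for some $\theta\in\mathbb N$, and take the least such $\theta$. Define
$$J=\frac{\lambda\Gamma(\theta)+F(\theta)+z}{\lambda\theta+1},\qquad V(t)=\begin{cases}tJ-\Gamma(t),&t\le\theta,\\ (F(t)+z-J)/\lambda,&t\ge\theta.\end{cases}$$
The two expressions agree at $\theta$. They satisfy (2) with the minimum replaced by its first entry for $t<\theta$ and by its second entry for $t\ge\theta$. It remains to check that these entries are the minimizers.

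We have $(\lambda\theta+1)(F(\theta+1)-J)=\omega(\theta)-z\ge0$. So for $t\ge\theta$,
$$z-\lambda V(t+1)=J-F(t+1)\le0.$$
If $\theta\ge1$, we also have $(\lambda\theta+1)(J-F(\theta))=z-\omega(\theta-1)>0$. Then $J>F(\theta)\ge f(\theta)$, so $V$ increases on $\{0,\dots,\theta\}$. For $t<\theta$,
$$z-\lambda V(t+1)\ge z-\lambda V(\theta)=J-F(\theta)>0.$$

Suppose instead that $z>\omega(t)$ for all $t$. Then $f$ is bounded, because $\omega(t)\ge\lambda(f(t+1)-f(0))$. Take $J=\lim_tf(t)$ and $V(t)=tJ-\Gamma(t)$. By monotone convergence,
$$\lambda V(t+1)\le\lambda\sum_{k\ge0}(J-f(k))=\sup\omega\le z.$$
Equality throughout would force $f(k)=J$ for all $k>t$, and hence $\omega(t)=z$. So (2) holds, with silence as the only minimizer.

In both cases $V\ge0$, so summing (2) shows that the minimizing policy costs at most $J$. Moreover $V=O(1+f)$, by Assumption 1 and the bound $f(t+k)\le\|A^k\|^2f(t)+\operatorname{Tr}h^k(0)$. Under any policy of finite average cost, the expected value of $V$ is therefore bounded along a subsequence of times. Summing (2) up to those times shows that the policy costs at least $J$.

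The set of states where transmission is a minimizer is thus $\{t:w\le\omega(t)-c\}$. It decreases from $\mathbb N$ to the empty set as $w$ goes from $-\infty$ to $\infty$, which is indexability.

Finally, under threshold $t$, a cycle between arrivals has mean length $t+1/\lambda$ and mean total error $\Gamma(t)+F(t)/\lambda$. Hence
$$(\lambda t+1)J_e(t)=\lambda\Gamma(t)+F(t)=\lambda\Gamma(t+1)+(1-\lambda)F(t+1).$$
Substituting this into (3) gives $\lambda[(t+1)F(t+1)-\Gamma(t+1)]-c=\omega(t)-c$. ∎
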